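\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}
\newtheorem{Le}{Lemma}
\newtheorem{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{re}{Remark}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\zz}{\bm{z}}
\newcommand{\hh}{\bm{h}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ww}{\bm{w}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ee}{\bm{e}}
\newcommand{\BN}{\bm{N}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Mc}{M^*_{csi}}
\allowdisplaybreaks
\begin{document}

\title{Deterministic Identification without CSI:\\ The Limit of Many Transmit Antennas}
\author{Claude}
\date{Autonomous unpublished manuscript}
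\maketitle

\begin{abstract}
Li et al.\ showed that deterministic identification over a single-antenna block fading channel \emph{without} channel side information (CSI) attains the rate then known \emph{with} CSI. We determine how far this extends to $t$ transmit antennas at blocklength $n$, for one receive antenna, fixed total power and fixed error rates. The fading coefficients are i.i.d.\ and circularly symmetric, with a density and finite moments. With receiver CSI, the optimal log code size is asymptotic to $nt\log n$ for every $t$. Without CSI, it saturates as $t$ grows. The ceiling is asymptotic to $\frac12n^2\log n$ for Rayleigh fading. For every other such law it is $\Theta(n^{2+1/(2q-1)})$, where $2q$ is the order of the first non-Gaussian moment. This gives $\Theta(n^{7/3})$ for non-Rayleigh Rician and Nakagami fading with uniform phase. Below saturation, we find the leading term exactly.
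\end{abstract}

\begin{IEEEkeywords}
deterministic identification, block fading, multiple antennas, higher-order statistics
\end{IEEEkeywords}

\section{Introduction}

A transmission code must let the receiver recover the message. An identification code, introduced by Ahlswede and Dueck \cite{AD}, only has to let receiver-$j$ decide whether the message is $j$. With a randomized encoder, the number of messages is then doubly exponential in the blocklength $n$.

In deterministic identification, each message has one fixed codeword. Over Gaussian channels the log code size is of order $n\log n$ \cite{SPBD}, and its leading constant was found recently \cite{CDBW}. Li et al.\ \cite{Li} studied block fading channels whose coefficient is unknown, and called the problem \emph{blind} deterministic identification. They achieved $(\frac12-o(1))n\log n$ bits with $n$ complex symbols, which matched the best rate then known with CSI. Their explanation was that the channel estimation error becomes negligible in a long block.

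In this paper, we ask how large blind identification codes can be made, and where CSI stops being free, when the same power is spread over $t$ transmit antennas. The fading coefficients are i.i.d.\ and circularly symmetric, with unit variance, a density and finite moments. The error rates are fixed and are averaged over the fading, as in \cite{Li}. If the receivers know the coefficients, we show that every antenna is worth $(1+o(1))n\log n$ bits, however many antennas there are.

Without CSI, the answer depends on the shape of the fading law. Suppose that the fourth moment of a coefficient differs from its Gaussian value. We prove that the maximum code size $M^*$ satisfies
\begin{equation*}
\log M^*=\begin{cases}
(1+o(1))\,nt\log n, & t\le n,\\
(1+o(1))\,nt\log (n^4/t^3), & n\le t=o(n^{4/3}),\\
\Theta(n^{7/3}), & t=\Omega(n^{4/3}).
\end{cases}
\end{equation*}
In particular, no number of antennas and no decoder can go beyond $O(n^{7/3})$ bits. If the first non-Gaussian moment has order $2q$, the exponent $7/3$ becomes $2+1/(2q-1)$. Rayleigh fading is the unique worst law in our class, with a ceiling of $(\frac12+o(1))n^2\log n$. Thus CSI is free to first order exactly when $t=o(n)$ for Rayleigh fading, and exactly when $t\le n^{1+o(1)}$ for all the other laws.

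The main difficulty is the range $t>n$, where there are more unknown coefficients than received symbols. For the converse, we bound the distance between two output distributions by distances between cumulant tensors, with constants independent of the dimension, and then count these tensors. For achievability, we send far fewer pilot symbols than there are antennas and apply a Hermite polynomial to the pilot correlations. This estimates the channel poorly, but it yields an unbiased estimate of the entire codeword.

Section II recalls the closest earlier results. Section III proves the converse and achievability bounds, and combines them in Theorem \ref{main}. Section IV evaluates the result for common fading laws, and Section V concludes.

\section{Background}

\subsection{Deterministic Identification over Gaussian Channels}
For the real Gaussian channel, the capacity in the scale $n\log n$ was first placed between $\frac14$ and $1$ \cite{SPBD}. The upper bound was lowered to $\frac12$ in \cite{VDB}. Galaxy codes \cite{BDMO} achieved $\frac38$ with a hierarchical codebook and projection tests, and Colomer et al.\ \cite{CDBW} refined this idea to reach $\frac12$. Our Lemma \ref{layer} is a matrix version of these layered codes. Converse bounds based on packing output distributions were developed in \cite{CDBW0}.

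\subsection{Fading and Multiple Antennas}
For real slow and fast fading with CSI, the bounds $\frac14$ and $\frac12$ hold under mild conditions \cite{VDB}. That paper also achieves $\frac14$ for fast fading with nonzero mean and no CSI. The rate of \cite{Li} is likewise $\frac14$ per real dimension. For a fixed real channel matrix of rank $r$, known at both ends, the capacity under a peak constraint lies between $r/4$ and $r/2$ \cite{SD}. These results all have the scale $n\log n$. We know of no earlier bounds for blind identification with a growing number of antennas.

In transmission over Rayleigh block fading without CSI, antennas beyond the coherence length are useless \cite{MH}. The invariance behind this fact also gives our Rayleigh converse, but it fails for other laws. Indeed, in blind source separation, higher cumulants can resolve more sources than there are sensors \cite{Car}. There the cumulants are estimated from many samples, whereas our receivers see a single fading realization.

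\section{Identification with Many Antennas \emph{without} CSI}

\subsection{Notations and Definitions}
Logarithms are to base 2. For a matrix $A$, we write $A^H$ for its conjugate transpose, $\|A\|$ for its operator norm and $\|A\|_F$ for its Frobenius norm. We use the real inner product $\langle A,B\rangle=\operatorname{Re}\tr(B^HA)$ and the positive semidefinite order $\preceq$. A sum over $\xx\in A$ runs over the columns of $A$. The $L^1$ norm of a function is $\|\cdot\|_1$.

The channel is
\begin{equation}
\yy=X\hh+\BN,\qquad X\in\CC^{n\times t},\quad \|X\|_F^2\le nP,
\end{equation}
where $\BN\sim\CN(0,I_n)$, and $\hh$ is independent of $\BN$ with i.i.d.\ entries $h_a\sim P_h$. The case $t=1$ is the channel of \cite{Li}. We denote the density of $\yy$ by $p_X$.

\emph{Throughout, $P_h$ is circularly symmetric, has a density and finite moments of all orders, and $\E|h_1|^2=1$.} Let
\begin{equation}
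q=\min\{k:\E|h_1|^{2k}\ne k!\}\ge2.
\end{equation}
A Gaussian law is determined by its moments, so $q=\infty$ means Rayleigh fading, $P_h=\CN(0,1)$. For $q<\infty$, put
\begin{equation}
t_*=\lfloor n^{\frac{2q}{2q-1}}\rfloor,\qquad \rho(n,t)=\min\Big\{n,\frac{n^{2q}}{t^{2q-1}}\Big\}.
\end{equation}

Fix $P>0$ and $\lambda_1,\lambda_2>0$ with $\delta=1-\lambda_1-\lambda_2>0$. A code consists of $M$ codewords and decoding regions $\DD_1,\dots,\DD_M\subseteq\CC^n$. When message-$i$ is sent, we require
\begin{equation}
\Pr(\yy\notin\DD_i)\le\lambda_1,\qquad \Pr(\yy\in\DD_j)\le\lambda_2\quad(j\ne i).
\end{equation}
Distinct codewords therefore satisfy $\|p_X-p_{X'}\|_1\ge2\delta$. Let $M^*(n,t)$ be the largest code size, and let $\Mc(n,t)$ be the largest size when the regions may depend on $\hh$. Clearly $M^*\le\Mc$, and $M^*$ is nondecreasing in $t$.

Constants $C,C_1,C_2$ and thresholds on $n$ may depend on $P,P_h,\lambda_1,\lambda_2$ and on fixed parameters such as $\epsilon$, but never on $n$ or $t$. The value of $C$ may change between lines.

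The vector $\ww=(\hh,\BN)$ has independent, circularly symmetric entries of unit variance. Hence, for every matrix $Q$,
\begin{align}
\var(\ww^HQ\ww)&=\sum_{i\ne j}|Q_{ij}|^2+\sum_i|Q_{ii}|^2\var|w_i|^2\notag\\
&\le C\|Q\|_F^2.\label{quad}
\end{align}

\subsection{Converse Analysis}
For Lemmas \ref{taylor}--\ref{compare}, assume $q<\infty$ and fix an integer $K\ge q$. For a matrix $Y$ with $n$ rows, define
\begin{equation*}
T_k(Y)=\sum_{\xx\in Y}(\xx\xx^H)^{\otimes k},\qquad \EE(Y)=\sum_{\xx\in Y}\|\xx\|^{2K+2}.
\end{equation*}

All measures on $\CC$ below are circularly symmetric. For such a signed measure $\nu$, let $\nu^{\xx}$ be its image under $z\mapsto z\xx$, and let $\nu^Y$ be the convolution of the $\nu^{\xx}$ over $\xx\in Y$. Put
\begin{equation*}
\Phi_\nu(u)=\sum_{k=0}^K\frac{u^k}{k!^2}\int|z|^{2k}d\nu .
\end{equation*}
All series in $u$ are taken modulo $u^{K+1}$. The binomial theorem gives $\Phi_{\nu*\nu'}=\Phi_\nu\Phi_{\nu'}$, and $\Phi_{\CN(0,v)}=e^{vu}$. By the definition of $q$,
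\begin{equation}\label{psi}
\Phi_{P_h}=e^{\psi},\qquad \psi(u)=u+\sum_{k=q}^K\psi_ku^k .
\end{equation}
Let $\varphi$ be the density of $\CN(0,\frac12I_n)$, which represents half of the noise.

\begin{Le}\label{taylor}
Let $\int(1+|z|^{2K+2})d|\nu|\le C$ and $\Phi_\nu=\sum_{k=1}^Kc_ku^k$. Then, for any $Y,Y'$ with $n$ rows,
\begin{multline*}
\Big\|\sum_{\xx\in Y}\nu^{\xx}*\varphi-\sum_{\xx\in Y'}\nu^{\xx}*\varphi\Big\|_1\\
\le C\sum_{k=1}^K|c_k|\,\|T_k(Y)-T_k(Y')\|_F+C\EE([Y,Y']).
\end{multline*}
In particular,
\begin{equation}\label{swap}
\Phi_\nu=0\quad\Longrightarrow\quad\|\nu^{\xx}*\varphi\|_1\le C\|\xx\|^{2K+2}.
\end{equation}
\end{Le}

\begin{proof}
Let $\varphi_{k,\xx}(\yy)=\partial_z^k\partial_{\bar z}^k\varphi(\yy-z\xx)|_{z=0}$. The $L^1$ norm of the $j$th derivative of $\varphi$ along a unit vector depends only on $j$. So the Taylor polynomial of $\varphi(\yy-z\xx)$ of degree $2K+1$ in $z,\bar z$ has $L^1$ error at most $C\|z\xx\|^{2K+2}$. Integration against $\nu$ removes the terms $z^j\bar z^k$ with $j\ne k$. Thus
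\begin{equation*}
\Big\|\nu^{\xx}*\varphi-\sum_kc_k\varphi_{k,\xx}\Big\|_1\le C\|\xx\|^{2K+2}.
\end{equation*}
Differentiating the identity
\begin{equation*}
\int\frac{\varphi(\yy-z\xx)\varphi(\yy-z'\xx')}{\varphi(\yy)}d\yy=e^{4\operatorname{Re}(z\bar z'\xx'^H\xx)}
\end{equation*}
gives $\int\varphi_{k,\xx}\varphi_{k,\xx'}/\varphi=4^kk!^2|\xx'^H\xx|^{2k}$. The last factor equals $\langle T_k(\xx),T_k(\xx')\rangle$. For $f=\sum_{\xx\in Y}\varphi_{k,\xx}-\sum_{\xx\in Y'}\varphi_{k,\xx}$, the Cauchy--Schwarz inequality now gives
\begin{equation*}
\|f\|_1^2\le\int f^2/\varphi=4^kk!^2\|T_k(Y)-T_k(Y')\|_F^2 .\qedhere
\end{equation*}
\end{proof}

By (\ref{swap}), the fading law of a weak column can be exchanged for any law with the same first moments, as in Lindeberg's proof of the central limit theorem. The next lemma supplies two kinds of replacement. One splits off a Gaussian part. The other acts as a fractional convolution power of $P_h$, at the price of extra Gaussian noise.

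\begin{Le}\label{laws}
There are $0<v\le\frac12$, $V\ge1$ and probability measures $\mu$ and $\nu_\tau$, $0\le\tau\le1$, such that
\begin{equation*}
\Phi_\mu=e^{\psi(u)-vu},\qquad\Phi_{\nu_\tau}=e^{\tau\psi(u)+Vu}.
\end{equation*}
They are mixtures of the uniform laws on finitely many fixed circles, and the weights of $\nu_\tau$ are polynomials in $\tau$.
\end{Le}

\begin{proof}
Let $z$ have a density and finite moments. Then $(\E|z|^{2k})_{k=1}^K$ is an interior point of the convex hull of $\{(s,\dots,s^K):s\ge0\}$. Otherwise, a separating hyperplane would give a nonconstant polynomial $f\ge0$ on $[0,\infty)$ with $\E f(|z|^2)\le0$, which is impossible.

Surround this point by a simplex inside the hull, and write each vertex as a finite convex combination of points of the curve. Barycentric coordinates then realize every nearby moment vector by a mixture on fixed circles, with weights affine in the vector.

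Applied to $P_h$, this gives $\mu$ for small $v$. Applied to $\CN(0,1)$, it gives a law with $\Phi=e^{u+\tau\psi(u/V)}$ for all $\tau\in[0,1]$, once $V$ is large. Scaling this law by $\sqrt V$ gives $\nu_\tau$.
\end{proof}

The following comparison is the main step of the converse. The extra noise needed to change one group of columns is borrowed from the other columns.

\begin{Le}\label{compare}
There is a constant $\gamma\in(0,1]$ such that, whenever $YY^H+Y'Y'^H\preceq\gamma(I_n+RR^H)$,
\begin{multline*}
\|p_{[R,Y]}-p_{[R,Y']}\|_1\le C\EE([R,Y,Y'])\\
+C\sum_{k\in\{1,q,q+1,\dots,K\}}\|T_k(Y)-T_k(Y')\|_F .
\end{multline*}
\end{Le}

\begin{proof}
Take $\gamma=v/V$ and write $\EE=\EE([R,Y,Y'])$. The hypothesis gives
\begin{equation*}
\Sigma=\tfrac12I_n+vRR^H-V(YY^H+Y'Y'^H)\succeq0 .
\end{equation*}
We can therefore define the probability densities
\begin{equation*}
f_\tau=\mu^R*\CN(0,\Sigma)*\nu_{1-\tau}^Y*\nu_\tau^{Y'}*\varphi .
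\end{equation*}
We repeatedly use that convolution with a probability measure does not increase the $L^1$ norm.

In $f_0$, replace $\nu_1$ by $P_h*\CN(0,V)$ and $\nu_0$ by $\CN(0,V)$, one column at a time. The result is
\begin{equation*}
(\mu*\CN(0,v))^R*P_h^Y*\varphi*\varphi .
\end{equation*}
Replacing $\mu*\CN(0,v)$ by $P_h$ turns this into $p_{[R,Y]}$. Each replacement preserves $\Phi$, so (\ref{swap}) gives $\|f_0-p_{[R,Y]}\|_1\le C\EE$. By symmetry, $\|f_1-p_{[R,Y']}\|_1\le C\EE$.

Solving a Vandermonde system, choose a signed measure $\omega$ on $K+1$ circles with $\Phi_\omega=\psi$. Then $\frac{d}{d\tau}\nu_\tau$ and $\omega*\nu_\tau$ have the same $\Phi$. The product rule and (\ref{swap}) give
\begin{equation*}
\Big\|\frac{df_\tau}{d\tau}-\Big(\sum_{\xx\in Y'}\omega^{\xx}-\sum_{\xx\in Y}\omega^{\xx}\Big)*f_\tau\Big\|_1\le C\EE .
\end{equation*}
Since $f_\tau$ is $\varphi$ convolved with a probability measure, Lemma \ref{taylor} with $\nu=\omega$ bounds the subtracted term. By (\ref{psi}), only $k=1$ and $q\le k\le K$ contribute. Integrating over $\tau\in[0,1]$ completes the proof.
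\end{proof}

Next we count the tensors. Fine quantization of every column would lose a logarithmic factor. We avoid this by combining Maurey's sampling argument \cite{Pis} with a randomly chosen quantization level, in the spirit of \cite{RG}.

\begin{Le}\label{cover}
For $a$ in a set of at most $n^3$ indices, let $f_a$ be a $\Lambda_a$-Lipschitz map from the unit ball of $\CC^n$ to a Hilbert space. Let $\eta>0$, $\Omega=\sum_a\min\{\Lambda_a,\eta\}$ and $J\in\mathbb N$. The set of all sums $\sum_af_a(\zz_a)$ can be covered by $2^b$ balls of radius $6\Omega/\sqrt J$, where
\begin{equation*}
b\le2n\sum_{a:\Lambda_a>\eta}\log\frac{3\Lambda_a}{\eta}+CnJ .
\end{equation*}
\end{Le}

\begin{proof}
Let $r_a=\min\{1,\eta/\Lambda_a\}$. Round $\zz_a$ to a point $\zz_a^0$ of an $r_a$-net of the unit ball. We use the net $\{0\}$ if $r_a=1$, and a net of at most $(3/r_a)^{2n}$ points otherwise. This accounts for the first term of $b$.

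For $j\ge1$, the part of the ball within distance $r_a$ of $\zz_a^0$ has an $r_a2^{-j}$-net of at most $2^{2n(j+2)}$ points. Round $\zz_a$ to a point $\zz_a^j$ of this net, and let $D_{a,j}=f_a(\zz_a^j)-f_a(\zz_a^{j-1})$. Then $\|D_{a,j}\|\le3\Lambda_ar_a2^{-j}$ and
\begin{equation}\label{tele}
\sum_a\big(f_a(\zz_a)-f_a(\zz_a^0)\big)=\sum_a\sum_{j\ge1}D_{a,j}.
\end{equation}
Draw $J$ independent pairs $(a,j)$ with probabilities $\pi_{a,j}=\Lambda_ar_a2^{-j}/\Omega$. The average of the values $D_{a,j}/\pi_{a,j}$ estimates (\ref{tele}) with mean square error at most $9\Omega^2/J$. The sum of the drawn levels $j$ has mean $2J$. By Markov's inequality, some outcome has error at most $6\Omega/\sqrt J$ and level sum at most $4J$.

Given the points $\zz_a^0$, such an average is specified by its indices, its levels and two net points per term. These have at most $n^{3J}$, $2^{4J}$ and $2^{24nJ}$ possibilities, respectively.
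\end{proof}

\begin{theo}\label{conv}
(a) For all $t$, $\log\Mc(n,t)\le nt(\log n+C)$.

(b) If $q=\infty$ and $d=\min\{n,t\}$, then
\begin{equation*}
\log M^*(n,t)\le(nd-d^2/2)(\log n+C).
\end{equation*}

(c) Let $q<\infty$, $0<\epsilon<1$, $t\ge n$ and $\bar t=\min\{t,t_*\}$. For sufficiently large $n$,
\begin{equation*}
\log M^*(n,t)\le n\bar t\,\big(\log\rho(n,\bar t)+C\big)+Cn^{2+\epsilon}\log n .
\end{equation*}
\end{theo}

\begin{proof}
The divergence between the laws of $(\hh,\yy)$ under $X$ and $X'$ is $\|X-X'\|_F^2$ nats. By Pinsker's inequality, their total variation distance is at most $\|X-X'\|_F$. So codewords are $\delta$-separated, and a code in a space of real dimension $D$ has at most $(1+2\sqrt{nP}/\delta)^D$ of them. Taking $D=2nt$ proves (a).

For Rayleigh fading, $p_X$ depends only on $XX^H$. As in \cite{MH}, we may multiply each codeword on the right by a unitary matrix to make it lower trapezoidal with real diagonal. Then $D=2nd-d^2$, which proves (b).

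To prove (c), take $K=q+\lceil2/\epsilon\rceil$ and $G=\lceil10/\gamma\rceil$. Sort the columns of each codeword by decreasing norm. This preserves $p_X$ and gives $\|\xx_a\|^2\le nP/a$. Call an index $a$ \emph{weak} if $a>n^{1+\epsilon}$. Weak columns satisfy $\|\xx_a\|^2\le Pn^{-\epsilon}\le1$, and hence
\begin{equation}\label{rem}
\sum_{a\text{ weak}}\|\xx_a\|^{2K+2}\le nP(Pn^{-\epsilon})^K\le C/n .
\end{equation}

Firstly, we split the weak indices into $G$ groups, independently and uniformly at random. For a codeword $X$, let $X_g$ contain the columns of group $g$, let $X_0$ contain the columns that are not weak, and let $S=\sum_{g=1}^GX_gX_g^H$. Note that $S$ does not depend on the split.

The matrix Chernoff bound \cite[Theorem 1.1]{Tro} implies the following. If independent positive semidefinite $n\times n$ matrices have norms at most $s$, and their sum has mean $\preceq\beta I_n$, then the norm of the sum exceeds $2\beta$ with probability at most $n(e/4)^{\beta/s}$. Apply this to the rank-one terms of $X_gX_g^H$, conjugated by $(I_n+S)^{-1/2}$, with $\beta=1/G$ and $s=Pn^{-\epsilon}$. For large $n$, with probability at least $\frac12$,
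\begin{equation}\label{bal}
X_gX_g^H\preceq\tfrac2G(I_n+S),\qquad g=1,\dots,G .
\end{equation}
Fix a split for which at least half of the codewords satisfy (\ref{bal}), and discard the others.

Secondly, for a small constant $\delta'>0$, we divide the remaining codewords into classes within which
\begin{gather}
\|X_0-X_0'\|_F+\sum_{g=1}^G\|X_gX_g^H-X_g'X_g'^H\|_F\le\frac1n,\label{cl1}\\
\sum_{g=1}^G\sum_{k=q}^K\|T_k(X_g)-T_k(X_g')\|_F\le\delta'.\label{cl2}
\end{gather}
For (\ref{cl1}), we quantize $O(n^{2+\epsilon})$ real numbers to inverse polynomial accuracy. This takes $Cn^{2+\epsilon}\log n$ bits.

In (\ref{cl2}), the indices $a>n^3$ contribute at most $C\sum_{a>n^3}(n/a)^q\le C/n$. For each other weak index, let $f_a(\zz)$ be the tuple $(T_k(\sqrt{nP/a}\,\zz))_{k=q}^K$, placed in the summand for the group of $a$ in a $G$-fold direct sum. This map is Lipschitz with $\Lambda_a=C_1(n/a)^q$, where $C_1\ge1$. Apply Lemma \ref{cover} with $\eta=\bar t^{-1/2}$. Writing $\bar\rho=\rho(n,\bar t)\ge1$, we have
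\begin{equation*}
\Lambda_a/\eta=C_1\sqrt{\bar\rho}\,(\bar t/a)^q .
\end{equation*}
Indices $a>\bar t$ exist only if $\bar t=t_*$. In that case $\bar\rho\le2$, so $\sum_{a>\bar t}\Lambda_a/\eta\le C\bar t$. Also $\sum_{a\le\bar t}\log(\bar t/a)\le C\bar t$. Therefore
\begin{equation*}
\Omega\le C\sqrt{\bar t},\qquad\sum_{a:\Lambda_a>\eta}\log\frac{3\Lambda_a}\eta\le\frac{\bar t}2\log\bar\rho+C\bar t .
\end{equation*}
Taking $J$ to be a large constant multiple of $\bar t$, we obtain (\ref{cl2}) with $n\bar t(\log\bar\rho+C)$ bits.

Finally, let $X,X'$ belong to the same class. Change $X$ into $X'$ by replacing $X_0,X_1,\dots,X_G$ in turn. The first step changes the output density by at most $2/n$ in $L^1$, by the proof of (a). At step $g\ge1$, let $R$ contain the current weak columns outside group $g$. For $n\ge G$, (\ref{bal}) and (\ref{cl1}) give
\begin{gather*}
I_n+RR^H\succeq(1-\tfrac3G)(I_n+S)\succeq\tfrac12(I_n+S),\\
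X_gX_g^H+X_g'X_g'^H\preceq\tfrac5G(I_n+S)\preceq\gamma(I_n+RR^H).
\end{gather*}
So Lemma \ref{compare} applies. The columns of $X_0'$ only add a common independent term to the two outputs, which cannot increase their distance. Summing over $g$ and using (\ref{rem}), (\ref{cl1}) and (\ref{cl2}), we get
\begin{equation*}
\|p_X-p_{X'}\|_1\le C\delta'+C/n,
\end{equation*}
with $C$ independent of $\delta'$. This is below $2\delta$ for small $\delta'$ and large $n$. Each class then contains at most one codeword, and (c) follows.
\end{proof}

\subsection{Blind Identification with Pilots}
We first turn an estimator with bounded variance in each direction into an identification code. The layered codebook, with one projection test per layer, follows \cite{BDMO,CDBW}. In addition, we control the operator norm of the codewords, which limits the effect of the fading.

\begin{Le}\label{layer}
Fix $0<\epsilon<1$ and let $n'$ be sufficiently large. Let $\VV\subseteq\CC^{n'\times t'}$ be a real subspace of dimension $D\ge n't'$, let $d=\min\{n',t'\}$, and let $r,\sigma>0$. Suppose that every $W\in\VV$ with
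\begin{equation}\label{flat}
\|W\|_F\le2r,\qquad\|W\|\le32r/\sqrt d
\end{equation}
is assigned an admissible codeword and a receiver statistic $\Psi_W$. Suppose that, when the codeword of $W'$ is sent,
\begin{equation}\label{stat}
\Psi_W=(W'-W)B+\Xi,\qquad\E\langle\Xi,A\rangle^2\le\sigma^2\|A\|_F^2
\end{equation}
for all $A\in\VV$. Here either $B=I_{t'}$ throughout, or $t'=t$ and $B=\hh\hh^H$ throughout. Then there is a code with
\begin{equation*}
\log M\ge(1-\epsilon)D\log\frac r{C_2\sigma},
\end{equation*}
where $C_2$ depends only on $\epsilon,\lambda_1,\lambda_2$ and $P_h$.
\end{Le}

\begin{proof}
An $n'\times t'$ matrix with independent standard normal real and imaginary parts has expected operator norm at most $2(\sqrt{n'}+\sqrt{t'})$. Its projection onto $\VV$ is a conditional expectation of it, so obeys the same bound by Jensen's inequality. The direction $U$ of this projection is uniform on the unit sphere of $\VV$. It is independent of the length, whose mean is at least $\sqrt D/2$. Hence $\E\|U\|\le8/\sqrt d$, and at least half of the sphere has $\|U\|\le16/\sqrt d$.

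Let $0<\theta<1$. A cap of Euclidean radius $\theta$ has measure at most $\theta^{D-1}/2$. So this half contains a $\theta$-separated set $\mathcal U$ of size at least $\theta^{1-D}$.

We may assume $r>C_2\sigma$. Put $r_l=r(\theta/8)^{l-1}$, and let $L$ be the largest $l$ with $r_l\ge C_2\sigma$. For $(U_1,\dots,U_L)\in\mathcal U^L$, define
\begin{equation*}
A_l=\sum_{j=l}^Lr_jU_j,\qquad W=A_1 .
\end{equation*}
Then $\|A_l\|_F\le2r_l$ and $\|A_l\|\le32r_l/\sqrt d$, so (\ref{flat}) holds. Each integer $\lfloor8\|A_l\|_F^2/(\theta r_l)^2\rfloor$ takes at most $33/\theta^2$ values. Keep a largest family of sequences on which all $L$ of these integers agree. Its size satisfies
\begin{equation*}
\log M\ge\frac{(D-3)\log(1/\theta)-\log33}{\log(8/\theta)}\log\frac r{C_2\sigma}.
\end{equation*}
This is the required bound for a small fixed $\theta$ and large $n'$.

Suppose that two kept sequences first differ in layer $l$. Then $\Delta=W-W'=A_l-A_l'$ satisfies
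\begin{equation*}
4r_l\ge\|\Delta\|_F\ge\theta r_l-4r_{l+1}=\theta r_l/2,
\end{equation*}
and therefore
\begin{equation}\label{gap}
\langle\Delta,A_l\rangle=\frac{\|\Delta\|_F^2+\|A_l\|_F^2-\|A_l'\|_F^2}2\ge\frac{\theta^2r_l^2}{16}.
\end{equation}
We claim that some constant $0<\eta\le\theta^2/64$ satisfies
\begin{equation}\label{anti}
\Pr\big(|\langle\Delta B,A_l\rangle|\le2\eta r_l^2\big)\le\lambda_2/2 .
\end{equation}
For $B=I_{t'}$, this follows from (\ref{gap}). For $B=\hh\hh^H$, we have $\langle\Delta B,A_l\rangle=r_l^2\hh^HQ\hh$, where $Q$ is the Hermitian part of $A_l^H\Delta/r_l^2$. It satisfies
\begin{equation}\label{Q}
\tr Q\ge\theta^2/16,\qquad\|Q\|_F\le128/\sqrt d .
\end{equation}
If $d$ exceeds a suitable constant $d_0$, then (\ref{quad}) and Chebyshev's inequality give (\ref{anti}). Otherwise $t=d\le d_0$, since $n'$ is large. For each such $t$, (\ref{Q}) defines a compact set of nonzero Hermitian matrices. As $\hh$ has a density, $\Pr(\hh^HQ\hh=0)=0$ on this set. By compactness, $\sup_Q\Pr(|\hh^HQ\hh|\le2\eta)\to0$ as $\eta\to0$. This proves the claim.

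Receiver-$W$ accepts when $|\langle\Psi_W,A_l\rangle|\le\eta r_l^2$ for all $l$. By (\ref{stat}), whichever codeword is sent,
\begin{equation*}
\sum_{l=1}^L\Pr\big(|\langle\Xi,A_l\rangle|>\eta r_l^2\big)\le\sum_{l=1}^L\frac{4\sigma^2}{\eta^2r_l^2}\le\frac8{\eta^2C_2^2}.
\end{equation*}
Choose $C_2$ so that this is at most $\min\{\lambda_1,\lambda_2/2\}$. The type-I error rate is then at most $\lambda_1$. With (\ref{anti}), the type-II error rate is at most $\lambda_2$.
\end{proof}

With $m<t$ pilot symbols, any linear channel estimate $\hat\hh$ has a correlation matrix $\E[\hh\hat\hh^H]$ of rank at most $m$. A nonlinear estimate can overcome this restriction. Define the complex Hermite polynomials by
\begin{equation}\label{herm}
e^{sz+s'\bar z-ss'}=\sum_{j,k\ge0}H_{j,k}(z)\frac{s^js'^k}{j!\,k!}.
\end{equation}
We use $H_{q,q-1}$. For $q=2$ this is $z(|z|^2-2)$, the complex form of the kurtosis nonlinearity in source separation \cite{HO}.

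\begin{Le}\label{pilot}
Let $q<\infty$ and fix $\beta>0$. Let $n$ be sufficiently large, $t\le t_*$ and $\beta n\le m<\min\{n,t\}$. There is a unitary matrix $\binom{F_p}{F_d}$ of order $t$, where $F_p$ has $m$ rows, and an estimator $\hat W(\yy)$ with the following property. If
\begin{equation*}
X=\begin{pmatrix}\sqrt PF_p\\WF_d\end{pmatrix},\qquad W\in\CC^{(n-m)\times(t-m)},
\end{equation*}
then every matrix $A'$ of the same size as $W$ satisfies
\begin{equation*}
\E\langle\hat W-W,A'\rangle^2\le C(1+\|W\|^2)(t/n)^{2q-1}\|A'\|_F^2 .
\end{equation*}
\end{Le}

\begin{proof}
Let $F_p=\sqrt{m/t}\,[\uu_1,\dots,\uu_t]$ consist of $m$ random distinct rows of the unitary discrete Fourier matrix, and let $F_d$ consist of the other rows. Then $\|\uu_a\|=1$. For $a\ne c$, the number $\uu_a^H\uu_c$ is an average of $m$ samples, drawn without replacement from $t$ unimodular numbers with sum zero. By Hoeffding's inequality \cite{Hoe}, its modulus exceeds $s$ with probability at most $4e^{-ms^2/4}$. So we can fix rows for which all these moduli are at most $C\sqrt{(\log n)/n}$.

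Define the Hermitian matrix $\Gamma$ by
\begin{equation*}
\Gamma_{ca}=(\uu_a^H\uu_c)^{q-1}(\uu_c^H\uu_a)^q .
\end{equation*}
Its diagonal entries are 1. Since $q\ge2$, the absolute off-diagonal sum of each row is at most $Cn^{4/3}((\log n)/n)^{3/2}=o(1)$. Thus $\frac12I_t\preceq\Gamma\preceq2I_t$.

Split $\yy$ into the pilot part $\yy_p$ and the remaining part $\yy_d$, and let $Z=WF_d$. By unitarity,
\begin{equation}\label{orth}
\E[\yy_p\yy_p^H]=(1+P)I_m,\qquad\E[\yy_d\yy_p^H]=0 .
\end{equation}
The channel estimate is
\begin{equation*}
\hat h_a=H_{q,q-1}(\zeta_a),\qquad\zeta_a=\uu_a^H\yy_p/\sqrt{1+P}.
\end{equation*}
For $A\in\CC^{(n-m)\times t}$, put $\xi_a=(A^H\yy_d)_a$. We compute the mean and variance of
\begin{equation*}
\Upsilon=\tr(A^H\yy_d\hat\hh^H)=\sum_a\xi_aH_{q-1,q}(\zeta_a).
\end{equation*}

Write $\zeta_a=\vv_a^T\ww$ and $\xi_a=\bb_a^T\ww$, where $\ww=(\hh,\BN)$. By (\ref{orth}), $\vv_c^H\vv_a=\uu_a^H\uu_c$ and $\vv_a^H\bb_a=0$. For $c\le t$, the entries are
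\begin{equation*}
b_{a,c}=(A^HZ)_{ac},\quad v_{a,c}=\alpha\,\uu_a^H\uu_c,\quad\alpha=\sqrt{\tfrac{mP}{t(1+P)}}.
\end{equation*}

For a tuple $\iota$ of $2q$ indices of $\ww$, let $H_\iota=\prod_iH_{j_i,k_i}(w_i)$. Here $j_i$ and $k_i$ count the occurrences of $i$ in the first and second halves of $\iota$. By (\ref{herm}), the part of $\prod_ie^{s_iw_i+s_i'\bar w_i-s_is_i'}$ of degree $q$ in each of $\bm s$ and $\bm s'$ is
\begin{equation*}
\frac1{q!^2}\sum_\iota(\bm s^{\otimes q}\otimes\bm s'^{\otimes q})_\iota H_\iota .
\end{equation*}
Substitute $\bm s=z_1\vv_a+z_2\bb_a$ and $\bm s'=z_3\bar\vv_a$. The product becomes $\exp(z_1\zeta_a+z_2\xi_a+z_3\bar\zeta_a-z_1z_3)$. Comparing coefficients of $z_1^{q-1}z_2z_3^q$ and summing over $a$ gives
\begin{equation*}
\Upsilon=\sum_\iota T_\iota H_\iota,\qquad T=\sum_a\bb_a\otimes\vv_a^{\otimes(q-1)}\otimes\bar\vv_a^{\otimes q}.
\end{equation*}

Up to order $2q$, the moments of $P_h$ are Gaussian, except that $\kappa=\E|h_1|^{2q}-q!\ne0$. Hence $\E H_{j,k}(w_i)=0$ for $0<j+k\le2q$, except that $\E H_{q,q}(h_c)=\kappa$. Only the constant tuples $(c,\dots,c)$ with $c\le t$ contribute to the mean, so
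\begin{equation}\label{mean}
\E\Upsilon=\kappa\sum_{c\le t}T_{c,\dots,c}=\kappa\alpha^{2q-1}\tr(A^HZ\Gamma).
\end{equation}

Moreover, $H_\iota-\E H_\iota$ has mean zero in each variable that occurs in $\iota$, when the others are held fixed. So tuples with different index sets give uncorrelated terms. Each index set belongs to at most $(2q)^{2q}$ tuples, and $\E|H_\iota|^2\le C$. Thus $\var\Upsilon\le C\|T\|_F^2$. The vectors $\vv_a^{\otimes(q-1)}\otimes\bar\vv_a^{\otimes q}$ have Gram matrix $\Gamma\preceq2I_t$, which yields
\begin{equation}\label{variance}
\var\Upsilon\le C\sum_a\|\bb_a\|^2\le C(1+\|W\|^2)\|A\|_F^2 .
\end{equation}

By (\ref{mean}), the estimator
\begin{equation*}
\hat W=\kappa^{-1}\alpha^{1-2q}\,\yy_d\hat\hh^H\Gamma^{-1}F_d^H
\end{equation*}
has mean $W$. The lemma follows from (\ref{variance}) with $A=A'F_d\Gamma^{-1}$, because $\|A\|_F\le2\|A'\|_F$ and $\alpha^{-2}\le Ct/n$.
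\end{proof}

\begin{re}
The codeword has energy of order $n$, and the variance bound is of order $(t/n)^{2q-1}$ per direction when $\|W\|$ is bounded. Their ratio is $n^{2q}/t^{2q-1}$, the quantity that appears in Theorem \ref{conv}(c).
\end{re}

\begin{theo}\label{ach}
Fix $0<\epsilon<\frac12$ and let $n$ be sufficiently large.

(a) For all $t$, $\log\Mc(n,t)\ge(1-\epsilon)nt(\log n-C)$.

(b) If $t\le n/2$, then
\begin{equation*}
\log M^*(n,t)\ge(1-\epsilon)(n-t)t(\log n-C).
\end{equation*}

(c) If $t\le n$, then
\begin{equation*}
\log M^*(n,t)\ge(1-\epsilon)(nt-t^2/2)(\log t-C).
\end{equation*}

(d) If $q<\infty$ and $\epsilon n\le t\le t_*$, then
\begin{equation*}
\log M^*(n,t)\ge(1-\epsilon)^3nt\,(\log\rho(n,t)-C).
\end{equation*}
\end{theo}

\begin{proof}
Each part is an application of Lemma \ref{layer}. In (a), (b) and (d), we take $r^2=nP/8$, so that $\|W\|_F^2\le nP/2$.

For (a), take $\VV=\CC^{n\times t}$, $X=W$ and $\Psi_W=(\yy-W\hh)\hh^H$. Then (\ref{stat}) holds with $B=\hh\hh^H$, $\Xi=\BN\hh^H$ and $\sigma=1$.

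For (b), take $\VV=\CC^{(n-t)\times t}$, $s=nP/(2t)\ge P$ and $X=\binom{\sqrt sI_t}W$. Split $\yy$ and $\BN$ into their first $t$ entries and the rest, with subscripts $p$ and $d$. Let $\hat\hh=\yy_p/\sqrt s=\hh+\ee$, where $\ee=\BN_p/\sqrt s$, and
\begin{equation*}
\Psi_W=(\yy_d-W\hat\hh)\hat\hh^H+W/s .
\end{equation*}
Then $B=\hh\hh^H$ and
\begin{multline*}
\Xi=(W'-W)\hh\ee^H+\BN_d\hat\hh^H\\
-W\ee\hh^H-W(\ee\ee^H-I_t/s).
\end{multline*}
The inner products of these four terms with $A$ have second moments at most $\|A^H(W'-W)\|_F^2/s$, $(1+1/s)\|A\|_F^2$, $\|A^HW\|_F^2/s$ and $\|A^HW\|_F^2/s^2$. By (\ref{flat}), $\|W\|,\|W'\|\le16\sqrt s$. So we may take $\sigma=C$.

For (c), let $\VV$ consist of the $n\times t$ matrices $W=\binom{W_1}{W_2}$ whose top $t\times t$ block $W_1$ is Hermitian. Its dimension is $2nt-t^2\ge nt$. Take $r=P\sqrt t/256$, so that $\|W\|\le P/8$. Put
\begin{equation*}
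S=\tfrac P2I_t+W_1,\qquad X=\begin{pmatrix}S^{1/2}\\W_2S^{-1/2}\end{pmatrix}.
\end{equation*}
Then $\|X\|^2\le5P/8+P/24\le P$, so $X$ is admissible. With $\yy_p$ as in (b), the matrix $\hat W=\yy\yy_p^H-(1+\frac P2)\binom{I_t}0$ has mean $W$. Also, $\yy_p^HA^H\yy$ is a quadratic form in $\ww$ whose matrix has Frobenius norm at most $(1+P)\|A\|_F$. By (\ref{quad}), $\Psi_W=\hat W-W$ satisfies (\ref{stat}) with $B=I_t$ and $\sigma=C$.

For (d), use Lemma \ref{pilot} with $m=\lfloor\epsilon\min\{n,t\}\rfloor\ge\epsilon^2n/2$. Take $\VV=\CC^{(n-m)\times(t-m)}$, so that $D\ge2(1-\epsilon)^2nt$. The pilots have energy $mP\le nP/2$, and (\ref{flat}) gives $\|W\|\le C$. Thus $\Psi_W=\hat W-W$ satisfies (\ref{stat}) with $B=I_{t-m}$ and $\sigma^2=C(t/n)^{2q-1}$. Finally, $r^2/\sigma^2\ge\rho(n,t)/C$.
\end{proof}

\subsection{Asymptotic Analysis}
We now combine the bounds. Here $f\sim g$ means $f/g\to1$ as $n\to\infty$.

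\begin{theo}\label{main}
Let $P_h$ be circularly symmetric, with unit variance, a density and finite moments of all orders. Fix $P,\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$, and let $t=t(n)\ge1$ be arbitrary. With receiver CSI,
\begin{equation}\label{m1}
\log\Mc(n,t)\sim nt\log n .
\end{equation}
Without CSI, if $q=\infty$ and $d=\min\{n,t\}$, then
\begin{equation}\label{m2}
\log M^*(n,t)\sim(nd-d^2/2)\log n .
\end{equation}
If $q<\infty$ and $t=o(t_*)$, then
\begin{equation}\label{m3}
\log M^*(n,t)\sim nt\log\min\Big\{n,\frac{n^{2q}}{t^{2q-1}}\Big\}.
\end{equation}
If $q<\infty$ and $\liminf t/t_*>0$, then
\begin{equation}\label{m4}
\log M^*(n,t)=\Theta\big(n^{2+\frac1{2q-1}}\big),
\end{equation}
and the upper bound in (\ref{m4}) holds uniformly over all $t$.
\end{theo}

\begin{proof}
Part (a) of Theorems \ref{conv} and \ref{ach} gives (\ref{m1}).

For (\ref{m2}), the upper bound is Theorem \ref{conv}(b). For the lower bound, use Theorem \ref{ach}(b) when $t\le\epsilon n$. Otherwise use Theorem \ref{ach}(c) with $d$ antennas, noting that $\log d\ge\log n-C$. Then let $\epsilon\to0$.

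In (\ref{m3}), we have $\rho(n,t)\to\infty$. The lower bound follows from Theorem \ref{ach}(b) when $t\le\epsilon n$, and from Theorem \ref{ach}(d) otherwise. For the upper bound, use Theorem \ref{conv}(a) when $t\le n^{1+2\epsilon}$, since then
\begin{equation*}
\log\rho(n,t)\ge\big(1-2\epsilon(2q-1)\big)\log n .
\end{equation*}
When $t>n^{1+2\epsilon}$, use Theorem \ref{conv}(c), whose last term is then $o(nt)$. Again let $\epsilon\to0$.

For the lower bound in (\ref{m4}), use only $\lfloor ct_*\rfloor\le t$ antennas. If the constant $c>0$ is small enough, then $\log\rho-C\ge1$ in Theorem \ref{ach}(d) with $\epsilon=\frac14$. So $\log M^*$ is at least a constant multiple of $nt_*$. For the upper bound, monotonicity lets us assume $t\ge t_*$. Theorem \ref{conv}(c) with $\epsilon=1/(2q)$ then gives $\log M^*\le Cnt_*$.
\end{proof}

\begin{re}
Theorem \ref{main} gives the exact range in which the absence of CSI costs nothing to first order, as observed for one antenna in \cite[Remark 2]{Li}. For Rayleigh fading, $\log M^*\sim\log\Mc$ if and only if $t=o(n)$. For every other law in our class, this holds if and only if $\limsup\log t/\log n\le1$. The latter range includes cases with $t/n\to\infty$, where the unknown coefficients far outnumber the received symbols.
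\end{re}

\begin{re}
For $t=1$ and the laws considered here, the constant $\frac12$ of \cite[Theorem 1]{Li} improves to the optimal value 1. This case is an adaptation of \cite{CDBW} to unknown fading. Theorem \ref{main} also holds under the equal-power convention of \cite{Li}: use a code of length $n-1$, and spend the remaining energy in a last symbol that the receivers ignore.
\end{re}

\section{Examples}
Take the phase of each coefficient to be uniform. Rician fading with factor $K_r$ has $\E|h_1|^4=2-K_r^2/(1+K_r)^2$. Nakagami fading with parameter $m$ has $\E|h_1|^4=1+1/m$. Hence $q=2$ for all $0<K_r<\infty$ and all finite $m\ne1$. Table \ref{tab} compares these laws with Rayleigh fading.

\begin{table}[htbp]
\caption{Leading behavior of the optimal log code size without CSI. With CSI, it is $nt\log n$ in every row.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
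\hline
Antennas $t$ & Rayleigh & $q=2$\\
\hline
$o(n)$ & $nt\log n$ & $nt\log n$\\
$cn$, $0<c\le1$ & $(1-\frac c2)nt\log n$ & $nt\log n$\\
$n^\tau$, $1\le\tau<\frac43$ & $\frac12n^2\log n$ & $(4-3\tau)nt\log n$\\
$\ge n^{4/3}$ & $\frac12n^2\log n$ & $\Theta(n^{7/3})$\\
\hline
\end{tabular}
\end{table}

Every finite $q\ge2$ occurs. Start from the exponential density of $|h_1|^2$, and add on $[0,1]$ a small multiple of the degree-$q$ Legendre polynomial of that interval. This preserves the moments of $|h_1|^2$ of orders $0,\dots,q-1$ and changes the moment of order $q$. So each of the exponents $\frac73,\frac{11}5,\frac{15}7,\dots$ is attained by laws arbitrarily close to Rayleigh fading in total variation.

\section{Conclusion}
We determined the order of the largest blind identification codes for every number of transmit antennas, and the leading term below saturation. The results hold for i.i.d.\ circularly symmetric block fading with a density and finite moments. With receiver CSI, additional antennas help indefinitely. Without it, the code size has a ceiling whose exponent is set by the first non-Gaussian moment of the fading. The analysis is asymptotic, and the constants in (\ref{m4}) are not matched. Determining them, and treating laws without a density, remain open.

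\begin{thebibliography}{99}
\bibitem{AD} R. Ahlswede and G. Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, no. 1, pp. 15--29, 1989.
\bibitem{SPBD} M. J. Salariseddigh, U. Pereg, H. Boche, and C. Deppe, ``Deterministic identification over fading channels,'' arXiv:2010.10010, 2020.
\bibitem{CDBW} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap,'' arXiv:2604.11782, 2026.
\bibitem{Li} Y. Li, X. Wang, H. Zhang, J. Wang, W. Tong, G. Yan, and Z. Ma, ``Deterministic identification over channels without CSI,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2022, arXiv:2205.06523.
\bibitem{VDB} I. Vorobyev, C. Deppe, and H. Boche, ``Deterministic identification codes for fading channels,'' arXiv:2404.02723, 2024.
\bibitem{BDMO} H. Boche, C. Deppe, S. Mahmoodi, and G. Omidi, ``Galaxy codes: Advancing achievability for deterministic identification via Gaussian channels,'' arXiv preprint, 2025.
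\bibitem{CDBW0} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Deterministic identification over channels with finite output: A dimensional perspective on superlinear rates,'' \emph{IEEE Trans. Inf. Theory}, vol. 71, 2025.
\bibitem{SD} M. J. Salariseddigh and C. Deppe, ``Gaussian identification in MIMO channels,'' arXiv:2610.22931, 2026.
\bibitem{MH} T. L. Marzetta and B. M. Hochwald, ``Capacity of a mobile multiple-antenna communication link in Rayleigh flat fading,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 1, pp. 139--157, 1999.
\bibitem{Car} J.-F. Cardoso, ``Super-symmetric decomposition of the fourth-order cumulant tensor. Blind identification of more sources than sensors,'' in \emph{Proc. IEEE ICASSP}, 1991.
\bibitem{Pis} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{RG} C.-H. Rhee and P. W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Oper. Res.}, vol. 63, no. 5, pp. 1026--1043, 2015.
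\bibitem{Tro} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, pp. 389--434, 2012.
\bibitem{HO} A. Hyv\"arinen and E. Oja, ``A fast fixed-point algorithm for independent component analysis,'' \emph{Neural Comput.}, vol. 9, no. 7, pp. 1483--1492, 1997.
\bibitem{Hoe} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.
\end{thebibliography}

\end{document}
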